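# Minimax recovery of a copula parameter under contamination by independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent pairs with unknown continuous margins and copula $(1-\varepsilon)C_\theta+\varepsilon\Pi$, where $\Pi$ is the independence copula. The family $C_\theta$ is known to be Gumbel, Clayton or Frank, with Kendall's tau at least a fixed positive number and $\theta\le n^2$. Let $k=n(1-\varepsilon)\ge1$. We prove that, up to powers of $\log n$, the minimax relative error for $\theta$ is $\min(1,I_n^{-1/2})$, where
$$
I_n=\min\Big\{k,\ \frac{k^2\theta}{n},\ \frac{k^2}{\theta}\Big(1+\frac{k^4}{n}\Big),\ \frac{k^2}{\theta}\Big(1+\frac n\theta\Big)\Big\}.
$$
One rank-based estimator attains this rate without knowing $\varepsilon$ or $\theta$, and the lower bound applies to all estimators. With known margins only the first two terms remain. Unknown margins can therefore cost a power of $n$, or prevent recovery altogether. There is also a regime in which the contaminating pairs are indispensable: deleting them before ranking makes consistent rank-based estimation impossible.

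## 1 Introduction

Dependence is diluted when some records in a bivariate sample are paired incorrectly. A mismatched pair has the right margins but independent coordinates. If mismatches occur with probability $\varepsilon$, the copula of the observations is
$$
(1-\varepsilon)C_\theta+\varepsilon\Pi,\qquad \Pi(u,v)=uv. \tag{1}
$$
The aim is to recover the parameter $\theta$ of the clean component, usually without knowing the margins or $\varepsilon$.

For a fixed regular copula model, unknown margins change the asymptotic variance but not the rate of convergence (Genest et al. 1995; Tsukahara 2005; Segers et al. 2014). Estimators designed to resist contamination have been proposed by Alquier et al. (2023) and Eguchi and Kato (2025). Okhrin and Zografos (2026) develop minimum cumulative power divergence estimation and simulate it in model (1) for the Gumbel, Clayton and Frank families. At $n=1000$, $\varepsilon=0.1$ and Kendall's $\tau=0.9$, they report mean absolute errors of about $0.12$ to $0.14$ in $\tau$, which exceed $1-\tau$ itself. Their experiment raises the question of how well any method can recover the clean component, for given contamination and strength of dependence.

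We answer this question up to logarithmic factors, for these three families and for others satisfying four conditions. The family is taken as known, and $\theta$ ranges from a fixed value above independence to $n^2$. The expected number $k=n(1-\varepsilon)$ of clean pairs ranges from $1$ to $n$. The rate has five regimes, three of which are absent when the margins are known. On the scale of powers of $n$, and apart from boundary cases, consistent recovery is possible exactly when
$$
n/k^2\ \ll\ \theta\ \ll\ \min\{k^6/n,\ k\sqrt n+k^2\}.
$$
The upper limit is caused entirely by the unknown margins.

The nearest earlier result is due to Arias-Castro et al. (2020), who study the Gaussian version of (1). They test for the presence of a dependent component, and they show that a rank test reaches the known-margin detection boundary when $k$ is a power of $n$ above $n^{1/4}$. That boundary corresponds to the lower limit on $\theta$ above. Estimation behaves differently, because a clean component can be easy to detect while its parameter cannot be estimated. Liu (2026) proves identifiability for finite mixtures of these families and $\Pi$. Lopez et al. (2026) test independence of an unknown mixture component when the other component is known. We are not aware of earlier minimax rates for $\theta$ in (1) when $\varepsilon$ and $\theta$ vary with $n$.

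Section 2 sets out the model and interprets the rate. Section 3 gives the conditions and the two theorems. Section 4 treats the three families and their consequences, and Section 5 concludes. Appendix A contains the proofs.

## 2 The contamination model

### 2.1 Observations and loss

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with continuous margins $F_1,F_2$ and copula (1). Put $U_i=F_1(X_i)$, $V_i=F_2(Y_i)$, $\eta=1-\varepsilon$ and $k=n\eta$. Each pair carries an unobserved label: it is *clean* with probability $\eta$ and *contaminating* otherwise. Fix $\theta_0>0$ and let
$$
\mathcal P_n=\{(\eta,\theta):\ 1/n\le\eta\le1,\ \theta_0\le\theta\le n^2\}.
$$
We write $P^*_{\eta,\theta}$ for the law of $(U_i,V_i)_{i\le n}$ and $P^{rank}_{\eta,\theta}$ for the law of the coordinatewise ranks. The loss is
$$
\mathcal L(\widehat\theta,\theta)=\min\{1,|\log(\widehat\theta/\theta)|\}.
$$
For the Gumbel and Clayton families, $1-\tau$ equals $1/\theta$ and $2/(\theta+2)$. For the Frank family it is asymptotic to $4/\theta$. The loss thus measures the relative error in $1-\tau$.

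### 2.2 The effective sample size

Define
$$
I_n^*=\min\Big\{k,\frac{k^2\theta}{n}\Big\},\qquad
I_n=\min\Big\{k,\ \frac{k^2\theta}{n},\ \frac{k^2}{\theta}\Big(1+\frac{k^4}{n}\Big),\ \frac{k^2}{\theta}\Big(1+\frac n\theta\Big)\Big\}. \tag{2}
$$

Here is a heuristic reading of (2). The clean points lie within about $s=n/\theta$ ranks of the diagonal $u=v$. This strip also holds about $s$ contaminating points, so with known margins the information is $k^2/(k+s)$. This gives the first two terms.

In rank coordinates the diagonal becomes an unobserved random-walk path. A box of length $b^2$ and width $b$ around the path holds about $kb^2/n$ clean points and $b^3/n$ contaminating points. Hence the path cannot be located more finely than $b\approx n/k^2$.

If the scatter $s$ is below the attainable resolution, it must be read from pairs of clean points at most $s^2$ ranks apart. There are about $k^2s^2/n$ such pairs. For $s<1$ their role passes to the $k^2/\theta$ discordant clean pairs. Together these counts give the fourth term. The close clean pairs compete with about $bs^3/n$ spurious pairs near the path, and $(k^2s^2/n)^2/(bs^3/n)=k^6/(n\theta)$ gives the main part of the third term.

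## 3 Lower bound and adaptive recovery

Let $M(u,v)=\min(u,v)$. We impose the following conditions on $\{C_\theta:\theta\ge\theta_0\}$, with a constant $A\ge1$.

**(C1)** $M(u,v)-C_\theta(u,v)\le A\theta^{-1}\exp(-\theta|u-v|/A)$.

**(C2)** $C_\theta$ has a symmetric density $c_\theta$ that is positive on $(0,1)^2$ and continuously differentiable in $\theta$. With $\sigma_\theta=\theta\,\partial_\theta\log c_\theta$,
$$
c_\theta(u,v)\le\frac{A\theta}{u(1-u)},\qquad \int_0^1\sigma_\theta(u,v)^2c_\theta(u,v)\,dv\le A(1+\log^2u).
$$

**(C3)** $\partial_\theta C_\theta\ge0$, and for every $B>0$,
$$
\liminf_{\theta\to\infty}\ \inf\{\theta^2\partial_\theta C_\theta(u,v):\ \tfrac14\le u\le\tfrac34,\ |u-v|\le B/\theta\}>0 .
$$

**(C4)** The functions $c_\theta-1$ and $\partial_\theta c_\theta$ are linearly independent. So are $c_\theta-1$ and $c_{\theta'}-1$ for $\theta'\ne\theta$.

The first three conditions express that $1/\theta$ is the width of the copula around the diagonal. The last prevents a change of $\theta$ from being imitated by a change of $\varepsilon$.

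**Theorem 1 (Lower bound).** *Assume (C1) and (C2). For all sufficiently large $n$, all $(\eta,\theta)\in\mathcal P_n$ and all $0\le\delta\le1$,*
$$
\operatorname{TV}\big(P^{rank}_{\eta,\theta},P^{rank}_{\eta,\theta e^\delta}\big)\le(\log n)^5\,\delta\,I_n^{1/2}+n^{-1/2}. \tag{3}
$$
*Moreover,*
$$
\inf_{\widehat\theta}\ \sup_{F_1,F_2}\ \sup_{t\in[\theta_0,n^2],\ |\log(t/\theta)|\le1}E_{\eta,t,F_1,F_2}\,\mathcal L(\widehat\theta,t)\ \ge\ (\log n)^{-7}\min(1,I_n^{-1/2}). \tag{4}
$$
*The infimum is over all estimators based on $(X_i,Y_i)_{i\le n}$, including those that use $\eta$. With known margins, (3) holds for $P^*$ and (4) holds without the supremum over margins, in both cases with $I_n^*$ in place of $I_n$.*

**Theorem 2 (Adaptive recovery).** *Assume (C1)–(C4). There are an absolute constant $\kappa$ and a rank-based estimator $\widehat\theta_n$, whose definition involves only $n$, $\theta_0$ and the family, such that for all sufficiently large $n$,*
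$$
E_{\eta,\theta}\,\mathcal L(\widehat\theta_n,\theta)\le(\log n)^{\kappa}\min(1,I_n^{-1/2})\qquad\text{for every }(\eta,\theta)\in\mathcal P_n .
$$
*With known margins, an estimator based on $(U_i,V_i)_{i\le n}$ satisfies the same bound with $I_n^*$.*

The proofs are in Appendices A.2 and A.3. The main difficulty in Theorem 1 is the third term of (2), since both laws in (3) can then be far from independence. We reveal the hidden path at points so close together that the likelihood ratio of each intervening block is near one. We compare the blocks in $L^2$ and use a lower-tail inequality to pass to Hellinger distance.

For Theorem 2, we first locate a tube around the path. We then compare neighbouring observations inside it, subtracting a deliberately mismatched sample to remove the contamination.

## 4 Gumbel, Clayton and Frank copulas

### 4.1 The recovery region

The three families are, in order,
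$$
e^{-\{(-\log u)^\theta+(-\log v)^\theta\}^{1/\theta}},\qquad (u^{-\theta}+v^{-\theta}-1)^{-1/\theta},\qquad -\frac1\theta\log\Big\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big\}.
$$

**Proposition 3 (The three families).** *Conditions (C1)–(C4) hold for the Gumbel family with any $\theta_0>1$, and for the Clayton and Frank families with any $\theta_0>0$.*

The proof is in Appendix A.4.

**Corollary 4 (Recovery region).** *Assume (C1)–(C4). Let $k=n^\alpha$ and $\theta=n^\gamma$, where $0<\alpha\le1$ and $0<\gamma\le2$. Put*
$$
\gamma^*(\alpha)=\begin{cases}6\alpha-1,&\alpha\le3/10,\\ \alpha+1/2,&3/10\le\alpha\le1/2,\\ 2\alpha,&\alpha\ge1/2.\end{cases}
$$
*If $1-2\alpha<\gamma<\gamma^*(\alpha)$, then $\widehat\theta_n/\theta\to1$ in probability. If $\gamma<1-2\alpha$ or $\gamma>\gamma^*(\alpha)$, no estimator is consistent in this sense at both $\theta$ and $2\theta$, uniformly over the margins. With known margins, $\gamma>1-2\alpha$ suffices for consistency.*

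Indeed, $I_n$ grows as a power of $n$ in the first case and decays as a power of $n$ in the second. Apply Theorem 2 in the first case. In the second, apply (3) with $\delta=\log2$ and Step 4 of Appendix A.2.

**Table 1.** Order of $I_n$ for $k=n^\alpha$ and $\theta=n^\gamma$.

| Order of $I_n$ | Range when $1/4<\alpha<1/3$ | Range when $\alpha\ge1/3$ |
|---|---|---|
| $k^2\theta/n$ | $\gamma\le2\alpha$ | $\gamma\le1-\alpha$ |
| $k$ | none | $1-\alpha\le\gamma\le(1+\alpha)/2$ |
| $k^6/(n\theta)$ | $2\alpha<\gamma<2-4\alpha$ | none |
| $k^2n/\theta^2$ | $2-4\alpha\le\gamma\le1$ | $(1+\alpha)/2\le\gamma\le1$ |
| $k^2/\theta$ | $\gamma\ge1$ | $\gamma\ge1$ |

### 4.2 The cost of unknown margins

For fixed $\varepsilon<1$, $I_n$ has order $\min(n,n^2/\theta)$, just as without contamination. At fixed $\theta$ and $\varepsilon$, an error of $n^{-1/2}$ times logarithms is therefore attainable. The persistent errors that Okhrin and Zografos (2026) observe under contamination, with the family correctly specified, are not forced by the data.

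Within the recovery region, ranks attain the known-margin exponent exactly when $\gamma\le\min\{2\alpha,(1+\alpha)/2\}$. Beyond this value, stronger dependence reduces the information.

The contaminating pairs can also help, because they carry information about the margins. Take $k=n^{2/5}$ and $\theta=n^{17/20}$. Then $I_n\asymp n^{1/10}$, so $\widehat\theta_n$ is consistent. However, $k^2(1-\tau)\to0$. If the clean pairs are identified and ranked by themselves, their two rankings coincide with probability tending to one, both at $\theta$ and at $2\theta$.

### 4.3 Relationship with earlier methods

By (C1) and (C3), increasing $\theta$ changes the distribution function (1) by at most $A\eta/\theta$. This is $o(n^{-1/2})$ once $\theta\gg k/\sqrt n$, yet recovery continues far beyond that point. For this reason our estimator uses the empirical copula only when $\theta$ is at most a power of $\log n$.

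Several ingredients of the proofs have precedents.

- The likelihood ratio of a hidden path is a directed-polymer partition function (Arias-Castro et al. 2008; Kim and Lamacraft 2024). Our block length and orthogonal expansion follow the intermediate-disorder scaling of Alberts et al. (2014).
- Chatterjee and Zeitouni (2018) use quadratic forms to detect a path. Estimating scatter from differences of neighbours is classical in regression (Rice 1984).
- The lower-tail argument adapts Janson (1990). Lemma A2 is known in sharper form (Ordentlich and Polyanskiy 2022).
- Building an estimator from pairwise tests follows Birgé (1983). The Ramsey reduction to order-invariant procedures is in the manner of Moran et al. (1985).

## 5 Concluding remarks

Under (C1)–(C4), the quantity $I_n$ determines, up to logarithms, how well the clean parameter in (1) can be recovered throughout $\mathcal P_n$. Comparison with $I_n^*$ separates the cost of contamination from the cost of unknown margins.

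The results are bivariate. They require a correctly specified family and contaminating pairs with the same margins as the clean ones. Our logarithmic powers are large and have not been optimized, so the estimator establishes the rate but is not proposed for moderate samples. The exact logarithmic factors, and a practical estimator with the same rate, remain to be found.

## Appendix A Proofs

### A.1 Conventions and preliminary bounds

Put
$$
\Lambda=(\log n)^2,\qquad s=n/\theta,\qquad h=\Lambda/\theta,\qquad \theta'=\theta e^\delta\ \ (\delta\ge0),\qquad \xi=V-U.
$$
Throughout, $n$ is large. Constants in $\lesssim$ depend only on the family and $\theta_0$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in the parameters. Copulas are identified with their measures, and $\|\cdot\|$ is the Lebesgue $L^2$ norm.

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, is subadditive over independent coordinates, and decreases under data processing. Also $H^2/2\le\operatorname{TV}\le H$.

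**Lemma A1.** *Let $(U,V)\sim C_\theta$.*

*(a) Under (C1), $P(|\xi|>2x)\le2A(\theta x)^{-1}e^{-\theta x/A}$. Hence $E\xi^8\lesssim\theta^{-8}$, and $P(|\xi|>h)$ is negligible. Also $|E[\xi;U\in B]|\lesssim\theta^{-2}$ for every interval $B$.*

*(b) Under (C1), $E\{g(V)-g(U)\}^2\lesssim\min(\|g\|^2,\theta^{-2}\|g'\|^2)$, the second bound holding for absolutely continuous $g$.*

*(c) Under (C2), $H_u^2:=\int(\sqrt{c_\theta}-\sqrt{c_{\theta'}})^2(u,v)\,dv\lesssim\delta^2(1+\log^2u)$.*

*(d) Let $\nu(\theta)=E\xi^2$. Under (C1)–(C3), for large $\theta$,*
$$
\nu(\theta)-\nu(\theta')\gtrsim(\delta\wedge1)\theta^{-2},\qquad \tau(\theta')-\tau(\theta)\gtrsim(\delta\wedge1)\theta^{-1}.
$$

*Proof.* For $u\le v$ we have $P(U\le u,V>v)=(M-C_\theta)(u,v)$, and similarly with the coordinates exchanged. The event $\{\xi>2x\}$ is covered by the events $\{U\le ix,\ V>(i+1)x\}$, $1\le i\le1/x$. Also $E[\xi;U\le x]=\int(M-C_\theta)(x,v)\,dv$. This proves (a).

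The first bound in (b) holds because the margins are uniform. For the second, use $\{g(V)-g(U)\}^2\le|\xi|\,|\int_U^Vg'^2|$ together with
$$
E[\xi;\,U\le x<V]=\int_x^1(M-C_\theta)(x,v)\,dv+\int_0^x(M-C_\theta)(u,x)\,du\le2A^2\theta^{-2}
$$
and its counterpart for $V\le x<U$.

For (c), integrate $t\,\partial_t\sqrt{c_t}=\sigma_t\sqrt{c_t}/2$ against $dt/t$ and apply the Cauchy–Schwarz inequality.

For (d), monotonicity allows us to assume $\delta\le1$. Apply (C3) to
$$
\nu(\theta)-\nu(\theta')=2\int(C_{\theta'}-C_\theta)\,d\Pi,\qquad \tau(\theta')-\tau(\theta)=4\int(C_{\theta'}-C_\theta)\,d(C_\theta+C_{\theta'}).
$$
For a large fixed $B$, the set in (C3) has area of order $1/\theta$. By (a), it has $C_\theta$-probability at least $1/4$. $\square$

**Lemma A2.** *Let $(p_v)$ be a Markov kernel with $H^2(p_v,p_{v'})\le\beta$ for all $v,v'$. For any two input laws $P,Q$, the output laws have squared Hellinger distance at most $8\beta H^2(P,Q)$.*

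*Proof.* Put $R=(P+Q)/2$, $f=d(P-Q)/dR$ and $\bar p=\int p_v\,dR$. Since $\int f\,dR=0$, the Cauchy–Schwarz inequality gives
$$
\Big(\int fp_v\,dR\Big)^2=\Big(\int f(p_v-\bar p)\,dR\Big)^2\le4\bar p\int f^2(\sqrt{p_v}-\sqrt{\bar p})^2dR .
$$
Divide by $2\bar p$ and sum over outputs. The left side then dominates the required distance. On the right, $H^2(p_v,\bar p)\le\beta$ by convexity, and $\int f^2dR\le4H^2(P,Q)$. $\square$

### A.2 Proof of Theorem 1

Let $\delta\le1$. We show that the squared Hellinger distance between the two rank laws is $\lesssim\Lambda^4\delta^2I_n+n^{-2}$, which implies (3).

We first modify the model slightly. Whenever $U\le u_0=n^{-3}$, redraw $U$ uniformly on $[0,u_0]$. This changes the sample with probability at most $n^{-2}$ and leaves $\Pi$ unchanged. For $t\in\{\theta,\theta'\}$, the modified copula equals $(u/u_0)C_t(u_0,v)$ when $u\le u_0$. Since $tu_0\le1$, it satisfies (C1) with a larger constant, so Lemma A1(a,b) still applies. By Lemma A1(c) and convexity,
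$$
H_u^2\lesssim\Lambda\delta^2\qquad\text{for every }u. \tag{A1}
$$
Steps 1–3 concern the modified model.

**Step 1: the first two terms.** Condition on $U=u$. By convexity, the two laws of $V$ in the mixture have squared distance at most $\eta H_u^2$.

If $\eta\le1/2$, both conditional densities are at least $1/2$. For $u>u_0$ their squared distance is then at most
$$
\eta^2\int(c_\theta-c_{\theta'})^2dv\lesssim\frac{\eta^2\theta H_u^2}{u(1-u)}.
$$
Use this bound on $[\eta,1-\eta]$ and the first bound elsewhere. If $\eta>1/2$, the first bound suffices because $k\lesssim k^2\theta/n$. Summing over the observations, the laws of $(U_i,V_i)_{i\le n}$ satisfy $H^2\lesssim\Lambda^2\delta^2I_n^*$. This also proves (3) for known margins.

**Step 2: the fourth term.** Clip $\xi$ to $[-h,h]$ for each clean point. This changes the laws negligibly and preserves (A1).

Reveal all labels and all $U_i$. For a clean point $a$, let $d_a$ be the distance from $U_a$ to the nearest other clean $U$-value or endpoint of $[0,1]$. Call $a$ *isolated* if $d_a>4h$, and in that case put $B_a=(U_a-d_a/2,U_a+d_a/2)$. These intervals are disjoint, and $V_a$ is the only clean $V$-value in $B_a$.

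Reveal every $V_i$ outside these intervals. For each $B_a$, reveal which points have their $V$-value in it, and in what order. These data determine the ranks.

Condition on the labels, the $U_i$, and the revealed data involving contaminating points only. Their law does not depend on $\theta$. What remains is one independent observation for each clean point:

- A point that is not isolated gives $V_a$ itself.
- An isolated point gives its position among the $N_a$ contaminating points in $B_a$. Given $\xi_a$, this position is binomial with parameters $N_a$ and $1/2+\xi_a/d_a\in[1/4,3/4]$.

Any two such binomial laws satisfy $H^2\lesssim N_ah^2/d_a^2$, and $N_a$ has conditional mean at most $nd_a$. By (A1) and Lemma A2, the total squared distance is at most a constant times
$$
\Lambda\delta^2\,E\sum_{a\text{ clean}}\Big(1\{d_a\le4h\}+\frac{nh^2}{d_a}1\{d_a>4h\}\Big).
$$
Given that $a$ is clean, $d_a$ has density at most $2(k+1)$. The expression is therefore
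$$
\lesssim\Lambda\delta^2k^2(h+nh^2\log n)\le\Lambda^4\delta^2\frac{k^2}{\theta}\Big(1+\frac n\theta\Big).
$$

**Step 3: the third term.** If $\theta>n$, the third term of $I_n$ is at least half the fourth. If $\theta\le n$ and $k>n^{1/3}$, it is at least $k^{3/2}n^{1/2}/\theta$, which has the order of the geometric mean of the first and fourth terms. We may therefore assume $s\ge1$ and $k\le n^{1/3}$.

*Blocks.* Sort the sample so that $V_{(1)}<\dots<V_{(n)}$, and let $U_j$ now denote the partner of $V_{(j)}$. The ranks are a function of $(U_1,\dots,U_n)$ and an independent relabelling. Put
$$
\ell=\Big\lfloor\frac{n^2}{\Lambda^2(n+k^4)}\Big\rfloor,\qquad\text{so that}\qquad \ell\gtrsim n^{2/3}/\Lambda^2,\qquad \eta^2n\sqrt\ell\le1/\Lambda .
$$
Choose indices $0=j_0<j_1<\cdots$, ending at $n+1$, with consecutive differences in $[\ell,2\ell]$. Reveal the values $V_{(j_i)}$, where $V_{(0)}=0$ and $V_{(n+1)}=1$. Their law is free of $\theta$.

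For a block, write $m=j_{i+1}-j_i$ and $w=V_{(j_{i+1})}-V_{(j_i)}$. Outside an event of negligible probability, $w\ge m/(2n)$ for every block. Condition on revealed values with this property. The blocks and the variables $U_{j_i}$ are then independent.

By symmetry of the original copula, Lemma A1(c) and data processing, each $U_{j_i}$ contributes $H^2\lesssim\eta\Lambda\delta^2\le\Lambda\delta^2k^2/\theta$. It remains to treat the $m-1$ interior points of one block.

*Norms of order-statistic densities.* Let $J$ be a set of $r\ge1$ interior indices. It cuts the block into index gaps $g_0,\dots,g_r\ge1$ with sum $m$. The density of $(V_{(j)})_{j\in J}$ is
$$
f_J=w^{-r}(m-1)!\prod_{a=0}^r\frac{x_a^{g_a-1}}{(g_a-1)!},
$$
where $x_0,\dots,x_r$ are the corresponding spacings divided by $w$. We extend $f_J$ by zero to $[0,1]^J$. Dirichlet's integral and the bounds $\frac12g^{-1/2}\le4^{1-g}\binom{2g-2}{g-1}\le g^{-1/2}$ give
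$$
\|f_J\|^2=\frac{w^{-r}\,(m-1)!^2}{(2m-r-2)!}\prod_{a=0}^r\binom{2g_a-2}{g_a-1}\le(2n)^r\sqrt m\prod_{a=0}^rg_a^{-1/2}. \tag{A2}
$$

Suppose $g_{a-1},g_a\ge2$. Then $f_J$ is Lipschitz in its $a$th coordinate, and integration by parts gives $\|\partial_af_J\|^2=-\frac12\int f_J^2\,\partial_a^2\log f_J$. Under the probability density proportional to $f_J^2$, the spacings are Dirichlet with parameters $2g_i-1$. Hence, for $g_i\ge2$,
$$
E\,\frac{g_i-1}{x_i^2}=\frac{(2m-r-2)(2m-r-3)}{2(2g_i-3)}\le\frac{4m^2}{g_i}.
$$
It follows that
$$
\|\partial_af_J\|^2\lesssim n^2(g_{a-1}^{-1}+g_a^{-1})\|f_J\|^2. \tag{A3}
$$

Put $\omega(g)=\min(1,s^2/g)$. Then $\sum_g\omega(g)g^{-1/2}\lesssim s$ and $\omega(g)\le sg^{-1/2}$. To sum (A2) over $J$, bound the largest gap below by $m/(r+1)$ and sum freely over the other gaps, using $\sum_{g\le m}g^{-1/2}\le2\sqrt m$. This gives, for each $0\le a\le r$,
$$
\sum_{|J|=r}\|f_J\|^2\lesssim r^2(4n\sqrt m)^r,\qquad \sum_{|J|=r}\omega(g_a)\|f_J\|^2\lesssim r^2\,ns\,(4n\sqrt m)^{r-1}. \tag{A4}
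$$
In the second sum, the bound $\omega(g_a)\le s\sqrt{(r+1)/m}$ is used when $g_a$ is the largest gap.

*Comparison in $L^2$.* Let $Kg(u)=\int c_\theta(u,v)g(v)\,dv$, and define $K'$ likewise with $\theta'$. Both are contractions of $L^2$. Write
$$
(K-K')g(u)=\int\{g(v)-g(u)\}(c_\theta-c_{\theta'})(u,v)\,dv.
$$
The Cauchy–Schwarz inequality, (A1) and Lemma A1(b) give $\|(K-K')g\|^2\lesssim\Lambda\delta^2\min(\|g\|^2,\theta^{-2}\|g'\|^2)$. Apply this in the $a$th coordinate of $f_J$. By (A3), and since $\omega(1)=1$,
$$
\|(K_a-K_a')f_J\|^2\lesssim\Lambda\delta^2\{\omega(g_{a-1})+\omega(g_a)\}\|f_J\|^2. \tag{A5}
$$

The joint density of the interior $U_j$ is $L=E\prod_j\{1-\eta+\eta c_\theta(u_j,V_{(j)})\}$. With $Qg=g-\int g$, the product can be expanded in two ways:
$$
L=\sum_J\eta^{|J|}(1-\eta)^{m-1-|J|}K^{\otimes J}f_J=\sum_J\eta^{|J|}(QK)^{\otimes J}f_J, \tag{A6}
$$
where $f_\emptyset=1$. Define $L'$ with $\theta'$. In the second expansion, terms with different $J$ are orthogonal. Telescoping gives $\|(K^{\otimes J}-K'^{\otimes J})f_J\|\le\sum_a\|(K_a-K'_a)f_J\|$. Thus (A4) and (A5) yield
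$$
\|L-L'\|^2\lesssim\Lambda\delta^2\eta^2ns\sum_{r\ge1}r^4(4\eta^2n\sqrt m)^{r-1}\lesssim\Lambda\delta^2k^2/\theta. \tag{A7}
$$

*The lower tail of $L$.* Let the $u_j$ be independent and uniform. We claim that $P(L\le1/2)$ is negligible.

In the first expansion in (A6), replace evaluation at $u_j$ by integration against $N_j$, where the $N_j$ are independent unit-rate Poisson processes on $[0,1]$. Call the result $F$. For each $j$ we can write $F=a_j^0+\int a_j\,dN_j$, where $a_j^0$ and $a_j$ are nonnegative increasing functions of the other processes.

For $a\ge0$ and $t>0$ we have $\int e^{-ta}\le\exp\{-\int(1-e^{-ta})\}$. Making the replacements one at a time therefore shows that
$$
Ee^{-tL}\le\Psi(t):=Ee^{-tF}.
$$
Writing $dN_j=du+(dN_j-du)$ and using (A4) gives
$$
EF=1,\qquad \operatorname{Var}F=\sum_{J\ne\emptyset}\eta^{2|J|}\|K^{\otimes J}f_J\|^2\lesssim1/\Lambda .
$$
Put $\bar a_j=E(a_j\mid N_i,\ i<j)$. The martingale decomposition of $F$ is $F-1=\sum_j\int\bar a_j(dN_j-du)$, and $\operatorname{Var}F=\sum_jE\int\bar a_ja_j\,du$.

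We use two facts about Poisson processes (Last and Penrose 2018). The Mecke formula states that $E\int g(u,N)\,dN(u)=\int Eg(u,N+\delta_u)\,du$. The Harris inequality states that an increasing and a decreasing function of the process have nonpositive covariance. In turn, they give
$$
-\Psi'(t)=\Psi(t)+\sum_jE\Big[e^{-tF}\int\bar a_j(e^{-ta_j}-1)\,du\Big]\ge\Psi(t)(1-t\operatorname{Var}F),
$$
where we also used $e^{-x}-1\ge-x$. Hence $\Psi(t)\le\exp(-t+t^2\operatorname{Var}F/2)$. Markov's inequality gives $P(L\le1/2)\le\exp\{-1/(8\operatorname{Var}F)\}$, which proves the claim.

*Conclusion of Step 3.* Pointwise,
$$
(\sqrt L-\sqrt{L'})^2\le2(L-L')^2+1\{L\le1/2\}.
$$
By (A7), each block contributes $H^2\lesssim\Lambda\delta^2k^2/\theta$, plus a negligible amount. The number of blocks is $\lesssim\Lambda^2(1+k^4/n)$. This gives the third term and completes the proof of (3).

**Step 4: arbitrary estimators.** Fix $n$, a test $\phi$ based on the full data, and $\beta>0$. We construct continuous margins under which the expectations of $\phi$ at $\theta$ and $\theta'$ differ by at most $\beta$ plus the left side of (3).

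Consider a set of $2n$ integers. There are $(n!)^2$ ways to assign its lower $n$ elements to $X_1,\dots,X_n$ and its upper $n$ elements to $Y_1,\dots,Y_n$. For each assignment, average $\phi$ over the unit cube having that point as its lower corner. Colour the set by these averages, rounded to within $\beta/4$.

By Ramsey's theorem, for every $q$ there are $2q$ integers whose $2n$-subsets all have the same colour. Let $F_1$ be uniform on the unit intervals starting at the lower $q$ of them. Define $F_2$ likewise from the upper $q$.

Average each mixture copula density over the squares of the $q\times q$ grid. As $q\to\infty$, this changes the sample laws by $o(1)$ in total variation. With probability at least $1-n^2/q$, the observations occupy distinct rows and columns. Given their squares, they are uniform on a unit cube, so the conditional mean of $\phi$ is within $\beta/4$ of one fixed $[0,1]$-valued function of the ranks. Taking $q$ large proves the assertion.

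Finally, take two admissible values, one of them $\theta$, at logarithmic distance $\delta=(\log n)^{-6}\min(1,I_n^{-1/2})$. Their values of $I_n$ are comparable, so by (3) their rank laws are at distance $o(1)$. Given an estimator, let $\phi$ choose the value closer to it on the logarithmic scale. For suitable margins, the risk at one of the two values is at least $\delta/5$. This proves (4). For known margins, the same two-point argument uses Step 1 alone. $\square$

### A.3 Proof of Theorem 2

We first construct tests between two parameter values. Write $k'=n\eta'$.

**Lemma A3.** *Let $\theta_0\le\theta\le\theta'\le n^3$ and $\eta,\eta'\in(0,1]$. Suppose that $\rho=I_n(\eta,\theta)^{-1/2}\le\Lambda^{-40}$, and that $\delta\ge\Lambda^{16}\rho$ or $|k'/k-1|\ge1/2$. Then a test based on the ranks of $11n$ observations distinguishes $(\eta,\theta)$ from $(\eta',\theta')$ with both error probabilities at most $1/4$. With known margins, the same holds for a test based on the $(U_i,V_i)$ with $\rho=(I_n^*)^{-1/2}$.*

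*Proof.* **Step 1: $\theta<\Lambda^{10}$.** Put $d_t=C_t-\Pi$ and $x=\|d_\theta-(k'/k)d_{\theta'}\|_\infty$. We claim that
$$
(\delta\wedge1)+|k'/k-1|\lesssim\theta x. \tag{A8}
$$
Let $p=(1/2,1/2)$ and $q=(1/4,3/4)$. As $t\to\infty$, $d_t(p)\to1/4$ and $d_t(q)\to1/16$. By (C3), $\partial_td_t(p)\gtrsim t^{-2}$. By the Cauchy–Schwarz inequality, $|t\partial_td_t(q)|\lesssim(M-C_t)(q)^{1/2}$, which is exponentially small. So $\log\{d_t(p)/d_t(q)\}$ has derivative $\gtrsim t^{-2}$ for large $t$. This ratio is unchanged when $d_t$ is multiplied by a constant. Hence $\delta\wedge1\lesssim\theta x$ for large $\theta$.

For $\theta$ in a compact interval, suppose that $x/(\delta\wedge1)\to0$ along a sequence. By (C2) and Vitali's theorem, $t\mapsto d_t$ is continuously differentiable in supremum norm. It tends to $d_\infty=M-\Pi$. Passing to a subsequence, we obtain a linear relation between $d_\theta$ and $\partial_\theta d_\theta$ if $\delta\to0$. Otherwise we obtain one between $d_\theta$ and some $d_t$ with $\theta<t\le\infty$. Condition (C4) and the singularity of $M$ exclude both.

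Finally, $|k'/k-1|\,\|d_{\theta'}\|_\infty\le x+\|d_\theta-d_{\theta'}\|_\infty\lesssim x+(\delta\wedge1)$. This proves (A8).

Since $\rho^2\ge n/(k^2\theta)$, the two mixture copulas differ somewhere by
$$
\eta x\gtrsim\eta\Lambda^{16}\rho/\theta\ge\Lambda n^{-1/2}.
$$
The empirical copula has uniform error $O_P(n^{-1/2})$ under every copula, with a common tail bound, and so provides the test.

From now on, $\theta\ge\Lambda^{10}$. We write $(\tilde k,t)$ for whichever of $(k,\theta)$ and $(k',\theta')$ is true.

Multiplying the second and third terms of (2) gives $I_n^2\le(k^4/n)(1+k^4/n)$, so $k^4\ge n$. Consequently,
$$
\frac1k,\quad\frac s{k^2},\quad\frac{n^2}{k^6s},\quad\frac n{k^4},\quad\frac{\theta}{k^2(1+s)}\qquad\text{are all }\lesssim\rho^2. \tag{A9}
$$

**Step 2: reference coordinates.** Split the data into 11 samples of size $n$. Let $R(u)$ count the $U$-values of the first sample that are at most $u$. Let $S(v)$ count the $V$-values of the second sample that are at most $v$. Put $Z(u,v)=S(v)-R(u)$.

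Three further samples give counting measures $N_0,N_1,N_2$. From the remaining six, form counting measures $N_0',N_1',N_2'$, each by pairing the $U$-values of one sample with the $V$-values of another. These are exact samples from $\Pi$. The values of $R$ and $Z$ at all these points are functions of the ranks.

Let $\mathcal G$ be the event that, in each reference sample, every interval of length $y$ contains $ny$ points up to an error of $\Lambda\sqrt{1+ny}$. By Bernstein's inequality on a grid of mesh $1/n$, its complement has negligible probability. On $\mathcal G$, any $m\ge\Lambda^3$ consecutive values of $R$ or $S$ occupy an interval of length between $m/(2n)$ and $2m/n$.

Let $\mathcal S=\{|u-v|\le h\}$. Under either hypothesis, $C_t(\mathcal S^c)$ is negligible. Write $\Delta$ for differences between two points. On $\mathcal G$, two points with $|\Delta R|\le m$, where $m\ge\Lambda^3$, satisfy
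$$
|\Delta R-n\Delta U|\lesssim\Lambda\sqrt m,\qquad\text{and, if both lie in }\mathcal S,\qquad|\Delta Z|\lesssim\Lambda(s+\sqrt m). \tag{A10}
$$

**Step 3: a tube containing $\mathcal S$.** Put
$$
b=\big\lceil\Lambda^6(s+n/k^2+\sqrt{n/k})\big\rceil,\qquad m=\min\{n,\lceil b^2/\Lambda^3\rceil\}.
$$
Then $b=o(n)$. Since $\sqrt{n/k}\le n/k^2+k$, (A9) gives
$$
(b+k)/k^2\lesssim\Lambda^6\rho^2. \tag{A11}
$$
Partition $\{0,\dots,n\}$ into intervals $B$ with lengths in $[m,2m]$. For each $B$, choose an integer $d=d_B\in[-n,n]$ that maximizes $(N_0-N_0')(W)$ over the windows $W=\{R\in B,\ |Z-d|\le b\}$. Define
$$
\mathcal T=\bigcup_B\{R\in B,\ |Z-d_B|\le2b\}.
$$
On $\mathcal G$ we have $\Pi(\mathcal T)\lesssim b/n=o(1)$.

We show that $\mathcal S\subset\mathcal T$, up to negligible probability, whenever $\tilde k\ge k/2$. Condition on reference samples in $\mathcal G$. The mean of $(N_0-N_0')(W)$ is $\tilde k(C_t-\Pi)(W)$, and $\Pi(W)\lesssim mb/n^2$.

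By (A10), $Z$ varies by at most $b$ on $\mathcal S\cap\{R\in B\}$. Some window contains this set and so has mean at least $\tilde km/(4n)$. A window disjoint from $\mathcal S$ has mean bounded above by a negligible amount.

By Bernstein's inequality, the deviations from these means are simultaneously $\lesssim\Lambda\{1+m(b+\tilde k)/n\}^{1/2}$. This is $o(\tilde km/n)$, because
$$
km/n\ge\Lambda^3,\qquad k^2m/(nb)\ge\Lambda^3.
$$
These two inequalities follow from (A11) if $m=n$, and from the definition of $b$ otherwise. The maximizing window therefore meets $\mathcal S$, and doubling its width covers $\mathcal S\cap\{R\in B\}$.

**Step 4: comparing $k$ and $k'$.** Put $D_i=N_i-(1-\eta)N_i'$ for $i=1,2$, and let $\lambda=2n\Pi+\tilde kC_t$. For fixed $f$,
$$
ED_i=\tilde kC_t+(k-\tilde k)\Pi,\qquad \operatorname{Var}\int f\,dD_i\le\int f^2d\lambda. \tag{A12}
$$
Given $\mathcal T$, the statistic $D_1(\mathcal T)$ has variance $\lesssim b+\tilde k$. Up to negligible terms, its mean under the first hypothesis is $k$. Under the second it is at least $k+(k'-k)/2$ if $k'>k$. It is at most $k-(k-k')/2$ if $k'<k$, whether or not $\mathcal S\subset\mathcal T$.

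By (A11) and Chebyshev's inequality, $D_1(\mathcal T)$ provides the test when $|k'/k-1|\ge\Lambda^4\rho$. In the remaining steps we may therefore assume
$$
|\tilde k/k-1|\le\Lambda^4\rho,\qquad\delta\ge\Lambda^{16}\rho,\qquad\mathcal S\subset\mathcal T .
$$

**Step 5: $s\ge\Lambda^{10}$.** Put
$$
r=\Lambda^2s,\qquad \ell=\big\lceil\min\{s^2/\Lambda^4,\ \max(\Lambda s,n\rho^2)\}\big\rceil,\qquad \bar a=\frac{\ell+1}{n+1}.
$$
Then $\Lambda s\le\ell=o(n)$. For two points define $w=(1-|\Delta R|/\ell)_+$ and $\Phi=w\,\{1-(\Delta Z)^2/r^2\}_+$. The test statistic is
$$
T=\iint_{\mathcal T\times\mathcal T}\Phi\,dD_1\,dD_2 .
$$
Let $G_t=\iint\Phi\,dC_t\,dC_t$, which is a function of the reference samples, and let $\mu(t)=EG_t$. We prove that
$$
T/k^2=\mu(t)+O_P(\bar a\Lambda^6\rho),\qquad \mu(\theta')-\mu(\theta)\gtrsim\bar a\Lambda^{-4}(\delta\wedge1). \tag{A13}
$$
Since $\delta\wedge1\ge\Lambda^{16}\rho$, comparing $T/k^2$ with the midpoint of $\mu(\theta)$ and $\mu(\theta')$ then gives the test.

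*Sampling error.* Condition on the reference samples and $\mathcal T$. With one argument fixed, the integral of $\Phi$ is $\lesssim\ell/n$ under any copula and $\lesssim\ell r/n^2$ under $\Pi$. By (A12), the conditional mean of $T$ is $k^2\{G_t+O(\bar a\Lambda^4\rho)\}$.

Put $\psi(x)=\int_{\mathcal T}\Phi(x,y)\,ED_1(dy)$. Then $|\psi|\lesssim k\ell/n$ and $\int|\psi|\,d\lambda\lesssim k\ell(r+k)/n$. Conditioning on $D_2$ and applying (A12) to both measures gives
$$
\operatorname{Var}T\le2\int\psi^2d\lambda+\iint_{\mathcal T\times\mathcal T}\Phi^2\,d\lambda\,d\lambda\lesssim\frac{k^2\ell^2(r+k)}{n^2}+\frac{\ell\{(b+k)r+k^2\}}{n}.
$$
Thus
$$
\frac{\operatorname{Var}T}{(k^2\bar a)^2}\lesssim\frac{r+k}{k^2}+\frac{n\{(b+k)r+k^2\}}{k^4\ell}.
$$
The first term is $\lesssim\Lambda^2\rho^2$. If $\ell\ge n\rho^2$, the second is $\lesssim\Lambda^8\rho^2$ by (A9) and (A11). Otherwise $\ell\ge s^2/\Lambda^4$, and the second term is at most a constant times
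$$
\Lambda^{12}\Big(\frac n{k^4}+\frac{n^2}{k^6s}+\frac n{k^2s^2}+\frac n{k^3s}\Big).
$$
The first three fractions are $\lesssim\rho^2$ by (A9). The fourth is the geometric mean of the second, the third and $1/k$. Hence $\operatorname{Var}T\lesssim(k^2\bar a\Lambda^6\rho)^2$.

*Error from the reference samples.* Resample one reference point, moving it from $x$ to $x'$. This changes $\Phi$ by $O(1/s)$, and only for pairs whose relevant coordinates lie on opposite sides of $x$ or of $x'$.

Suppose that $\mathcal G$ holds before and after the change. If such a pair lies in $\mathcal S$ and has $\Phi>0$ before or after, then both relevant coordinates are within $O(\ell/n)$ of $x$, or both are within $O(\ell/n)$ of $x'$. So $G_t$ changes by $O(\bar a^2/s)$. The Efron–Stein inequality gives
$$
\frac{\operatorname{Var}G_t}{\bar a^2}\lesssim\frac{\ell^2}{ns^2}\lesssim\frac{\Lambda^2}n+\rho^2\lesssim\Lambda^2\rho^2 .
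$$
This proves the first part of (A13).

*Separation of the means.* By (A10), removing the positive part from $\{1-(\Delta Z)^2/r^2\}_+$ changes $\mu(t)$ negligibly. Given the two points, $\Delta S$ is a signed binomial variable independent of $\Delta R$. Averaging over it turns $(\Delta Z)^2$ into $(n\Delta V-\Delta R)^2+n|\Delta V|-n(\Delta V)^2$.

Substitute $\Delta V=\Delta U+\Delta\xi$. Up to a constant independent of $t$ and a negligible error,
$$
r^2\mu(t)=-(n^2-n)E_t[w(\Delta\xi)^2]-E_t[w\Xi;\mathcal G],
$$
where
$$
\Xi=2n\Delta\xi\{(n-1)\Delta U-\Delta R\}+n(|\Delta V|-|\Delta U|).
$$
On $\mathcal G\cap\{w>0\}$, (A10) gives $|\Xi|\lesssim n\Lambda\sqrt\ell\,|\Delta\xi|\lesssim ns|\Delta\xi|/\Lambda$.

Let $a(u)=E(w\mid U=u)$, where $U$ belongs to the first point. With $\varphi(y)=E(1-\mathrm{Bin}(n,y)/\ell)_+$,
$$
a(u)=\int_0^u\varphi+\int_0^{1-u}\varphi\le2\int_0^1\varphi=\bar a .
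$$
The difference $\bar a-a(u)$ is negligible for $2\ell/n\le u\le1-2\ell/n$, so its $L^4$ norm is $o(\bar a)$. If $\xi_1,\xi_2$ belong to the two points, then
$$
E_t[w(\Delta\xi)^2]=2\bar a\nu(t)-2E_t[\{\bar a-a(U)\}\xi_1^2]-2E_t[w\xi_1\xi_2].
$$
Applying $t\partial_t$ to an expectation inserts the sum of the scores $\sigma_t$ of the points involved. These scores are bounded in $L^2$ by (C2). Lemma A1(a) now gives three bounds.

1. By Hölder's inequality, $t\partial_tE_t[\{\bar a-a(U)\}\xi_1^2]=o(\bar a)t^{-2}$.
2. Given one point and the reference samples, $w$ is a mixture of indicators of intervals in the $U$-coordinate of the other point. Hence $t\partial_tE_t[w\xi_1\xi_2]=O(t^{-3})=o(\bar a)t^{-2}$, because $\ell\ge\Lambda s$.
3. By the Cauchy–Schwarz inequality with weight $w$, $|t\partial_tE_t[w\Xi;\mathcal G]|\lesssim\bar a\,ns/(\Lambda t)$.

Integrating against $dt/t$ from $\theta$ to $\theta'$, we obtain
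$$
r^2\{\mu(\theta')-\mu(\theta)\}=2(n^2-n)\bar a\{\nu(\theta)-\nu(\theta')\}+o(\bar as^2)(\delta\wedge1).
$$
The negligible errors are absorbed because $\delta\ge n^{-1/2}$. Lemma A1(d) gives the second part of (A13).

**Step 6: $s<\Lambda^{10}$.** Count the discordant pairs that have one point from $N_1$, one from $N_2$, and $|\Delta R|,|\Delta S|\le\Lambda^{12}$. On $\mathcal G$, the expected number of such pairs with a contaminating member is $\lesssim\Lambda^{24}$.

Two discordant points of $\mathcal S$ satisfy $|\Delta U|,|\Delta V|\le2h$, so on $\mathcal G$ they are always counted. Up to negligible errors, the number of discordant clean pairs has mean $\tilde k^2\{1-\tau(t)\}/2\lesssim k^2h$ and variance $\lesssim k^2h+k^3h^2$.

By (A9), $\theta/k^2\lesssim\Lambda^{10}\rho^2$. Since $\rho\le\Lambda^{-40}$, the count multiplied by $2\theta/k^2$ equals $\theta\{1-\tau(t)\}+O_P(\Lambda^6\rho)$. By Lemma A1(d), the two centres differ by $\gtrsim\Lambda^{16}\rho$. This gives the test.

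**Step 7: known margins.** Step 1 is unchanged. For $\theta\ge\Lambda^{10}$, use $\mathcal T=\mathcal S$ in Step 4, with $b$ replaced by $nh$. In the remaining case, use the statistic $\int_{\mathcal S}(v-u)^2\,dD_1$. It has mean $k\nu(t)+O(kh^2\Lambda^4\rho)$ and variance $\lesssim h^4(nh+k)\lesssim k^2h^4\Lambda\rho^2$. Lemma A1(d) again separates the hypotheses. This proves Lemma A3. $\square$

**The estimator.** Split the $n$ observations into $\lceil\Lambda\rceil$ groups of size $11n_1$, where $n_1=\lfloor n/(11\lceil\Lambda\rceil)\rfloor$. At fixed $(\eta,\theta)$, (2) shows that $I_{n_1}\gtrsim\Lambda^{-5}I_n$.

Cover $\mathcal P_n$ by a grid of mesh $n^{-3}$ in $(\eta,\log\theta)$. Retain the grid points with $I_n^{-1/2}\le\Lambda^{-50}$. Call two retained points *separated* if they can be labelled $(\eta,\theta)$ and $(\eta',\theta')$, with $\theta\le\theta'$, so that
$$
\log(\theta'/\theta)\ge\Lambda^{19}I_n(\eta,\theta)^{-1/2}\qquad\text{or}\qquad|\eta'/\eta-1|\ge1/2.
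$$
For each separated pair, apply Lemma A3 with $n_1$ in every group and take a majority vote. By Hoeffding's inequality, the error probabilities are negligible. Let $\widehat\theta_n$ be the $\theta$-coordinate of the first retained point that wins all its votes. If there is none, set $\widehat\theta_n=\theta_0$.

Suppose that the true parameter has $I_n^{-1/2}\le\Lambda^{-50}/2$. Its nearest grid point is retained, and the two sample laws differ by $O(n^{-2})$ in total variation. The grid has polynomial size, so this point wins all its votes with probability at least $1-1/n$.

On that event, the selected point is not separated from it. The two points then have comparable values of $\eta$ and of $\theta$, and hence of $I_n$. Therefore
$$
|\log(\widehat\theta_n/\theta)|\lesssim\Lambda^{19}I_n^{-1/2}.
$$
Since $I_n\le n$, the exceptional event is absorbed in the bound on the expected loss. If instead $I_n^{-1/2}>\Lambda^{-50}/2$, the theorem follows from $\mathcal L\le1$, for example with $\kappa=101$. The construction for known margins is identical, with $I_n^*$ in place of $I_n$. $\square$

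### A.4 Proof of Proposition 3

Write $C=C_\theta(u,v)$ and $D=\theta\partial_\theta$. Given $U=u$, the variable $W=\partial_uC_\theta(u,V)$ is uniform. With $\chi(x)=-x\log x$, define
$$
\mathcal E=\chi(p)+\chi(q)-\chi(p+q-1)
$$
for $p,q\in(0,1)$ with $p+q\ge1$. Strict concavity of $\chi$ gives $\mathcal E>0$, and clearly $\mathcal E\le1$. In checking (C1) we take $u\le v$.

**Clayton.** We have $C\ge u\{1+(u/v)^\theta\}^{-1/\theta}$. Hence $u-C\le\theta^{-1}(u/v)^\theta\le\theta^{-1}e^{-\theta(v-u)}$, which is (C1).

Put $p=(C/u)^\theta$ and $q=(C/v)^\theta$, so that $p+q-1=C^\theta$. Differentiation gives
$$
c_\theta=(1+\theta)\frac{pq\,C}{uv}\le\frac{1+\theta}u,\qquad D\log C=\frac{\mathcal E}\theta,\qquad D\log p=\log p+\mathcal E,
$$
and likewise for $q$. Thus $\sigma_\theta=\log(pq)+O(1)$. Since $W=p^{1+1/\theta}$, we have $p\ge W$ and $q\ge1-p\gtrsim1-W$. This proves (C2).

Next, $\theta^2\partial_\theta C=C\mathcal E>0$. On the set in (C3), $p+q\to1$, and $p/q=(v/u)^\theta$ is bounded away from zero and infinity. This proves (C3).

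As $v\to0$, both $c_\theta$ and $\partial_\theta c_\theta$ tend to zero. A relation violating (C4) would therefore force $\partial_\theta c_\theta\equiv0$ or $c_\theta\equiv c_{\theta'}$. Both contradict $\partial_\theta C>0$.

**Gumbel.** Put $x=-\log u$, $y=-\log v$ and $z=(x^\theta+y^\theta)^{1/\theta}$. Then
$$
u-C\le u(z-x)\le\theta^{-1}ux(y/x)^\theta .
$$
Since $\log(x/y)=\int_u^v dt/(t|\log t|)\ge v-u$, (C1) follows.

Put $p=(x/z)^\theta$ and $q=1-p$. Then
$$
c_\theta=\frac{C}{uv}(pq)^{1-1/\theta}\Big(1+\frac{\theta-1}z\Big)\le\frac{\theta}{u(1-u)},\qquad D\log z=-\frac{\mathcal E}\theta,\qquad D\log p=\log p+\mathcal E .
$$
Hence $\sigma_\theta=\log(pq)+z\mathcal E/\theta+O(1)$.

The identity $W=e^{x-z}p^{1-1/\theta}$ gives $|\log p|\lesssim|\log W|$ and $zq/\theta\le z-x\le|\log W|$. It also gives $1-W\le2q(1+x)$. This is trivial for $q>1/2$, and for $q\le1/2$ it follows from $|\log p|\le2q$ and $z-x\le2xq$. Using $\mathcal E\le q(1+|\log q|)$, we find
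$$
|\sigma_\theta|\lesssim(1+|\log W|)\{1+|\log(1-W)|+\log(1+x)\},
$$
which proves (C2).

Finally, $\theta^2\partial_\theta C=Cz\mathcal E>0$. Conditions (C3) and (C4) follow as for the Clayton family, with $p/q=(x/y)^\theta$ and with the limit $v\to1$.

**Frank.** For $u\le v$,
$$
g:=\theta(M-C)=\log\frac{1+e^{-\theta(v-u)}-e^{-\theta v}-e^{-\theta(1-u)}}{1-e^{-\theta}}.
$$
Thus $0\le g\le e^{-\theta(v-u)}/(1-e^{-\theta_0})$, which is (C1). Also $Dg=O(1)$, because the numerator is at least $1-e^{-\theta_0}$. The density is
$$
c_\theta=\frac{\theta}{1-e^{-\theta}}\,e^{-\theta|u-v|-2g}.
$$
So $c_\theta\lesssim\theta e^{-\theta|u-v|}$ and $|\sigma_\theta|\lesssim1+\theta|u-v|$, which gives (C2).

The Frank copula is pointwise increasing in $\theta$ (Joe 1997, Section 5.1). On the set in (C3), with $\zeta=\theta|u-v|\le B$,
$$
\theta^2\partial_\theta C=g-Dg=\log(1+e^{-\zeta})+\frac{\zeta}{1+e^{\zeta}}+o(1).
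$$
This proves (C3).

Lastly, $c_\theta(0,v)=\theta e^{-\theta v}/(1-e^{-\theta})$. Condition (C4) follows from the linear independence of $1$, $e^{-\theta v}$, $ve^{-\theta v}$ and $e^{-\theta'v}$. $\square$
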